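# On the Consistency of Markovian Traffic Assignment with Random Utility Maximization over Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markovian traffic assignment replaces the choice of a route with a sequence of link choices. With independent and identically distributed Gumbel errors, it reproduces the route based logit model. Many other error structures have been proposed to escape the limitations of logit. We ask which of them still describe users who choose a best route.

We consider models whose link choice probabilities are positive, continuously differentiable and sensitive to every change in relative costs. Suppose that the nodes other than the destination are strongly connected, and that none of them must pass through another to reach the destination. We prove that if such a model has the route probabilities of any random utility model on a connected open set of link costs, however small, then on that set it is a recursive logit model with a single dispersion parameter. Under the same assumptions, logit is the only additive random utility model over routes that can be loaded from all origins with one Markov chain. For general networks, we show that the choice among the branches of each strongly connected block must be logit. For logit models with node specific dispersions, we give a necessary and sufficient consistency condition on every network. Finally, every smooth link choice model other than logit yields, on some acyclic network, link flows that no route based random utility model can generate.

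**Keywords:** Markovian traffic equilibrium, stochastic network loading, random utility maximization, recursive logit, regularity

## 1 Introduction

In the stochastic user equilibrium (SUE) of Daganzo and Sheffi (1977), every user takes the route of least perceived cost. The principle places no restriction on the perception errors, so it can express correlation between overlapping routes. Its difficulty is the number of routes. For the logit model this difficulty can be avoided. Following Dial (1971), Bell (1995) and Akamatsu (1996) showed that logit assignment over all routes can be carried out with a Markov chain on the nodes. The same equivalence underlies the recursive logit model of Fosgerau et al. (2013).

Baillon and Cominetti (2008) took the sequential choice process as the primitive and allowed general errors at each node. Arıkan and Ahipaşaoğlu (2017) set the route based and Markovian loading mechanisms side by side, and studied the existence and computation of the latter under general errors. Markovian models now include nested recursive logit (Mai et al., 2015), marginal distribution models (Ahipaşaoğlu et al., 2019), network generalized extreme value models (Oyama et al., 2022) and perturbed utility models (Yao and Zhang, 2026). A common aim is to keep link based loading while obtaining richer substitution between routes. This raises two questions.

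1. Which Markovian models are random utility models over routes, so that their equilibria are stochastic user equilibria in the original sense?

2. Which random utility models over routes can be loaded with one Markov chain per destination?

The closest earlier results concern extreme value families. McFadden (1978) showed that nested logit is a random utility model when the dispersion parameters increase towards the alternatives. Daly and Bierlaire (2006) extended this sufficient condition to acyclic networks of nests. Börsch-Supan (1990) observed that a nested logit model violating the condition may remain consistent on a limited range of costs. Yellott (1977) characterized the Gumbel law within static models with independent and identically distributed errors, and Fudenberg and Strzalecki (2015) axiomatized dynamic logit. Fosgerau et al. (2022) showed that routes are substitutes in their perturbed utility route choice model. To our knowledge, neither question has been answered for general errors.

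The obstruction can be seen in the four-node network used by Akamatsu (1996) and by Arıkan and Ahipaşaoğlu (2017). Its links are (1,2), (1,3), (2,3), (3,2), (2,4) and (3,4), and the destination is node 4. Let the choices at nodes 2 and 3 be logit with dispersions $\theta_2$ and $\theta_3$. With link costs $t_{ij}$ and link choice probabilities $p_{ij}$, differentiation gives

$$
\frac{\partial \ln (p_{23}p_{32})}{\partial t_{24}}=-\frac{\partial \ln (p_{23}p_{32})}{\partial t_{34}}=(\theta_2-\theta_3)\,\frac{p_{24}\,p_{34}}{1-p_{23}p_{32}}.
$$

If $\theta_2>\theta_3$, a toll on link (3,4) lowers the probability of the cycle. A route that repeats the cycle often enough and then takes link (2,4) therefore loses users, although its cost is unchanged and no other route has become cheaper. Users who choose a best route cannot behave in this way. If $\theta_2<\theta_3$, a toll on link (2,4) has the same effect.

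We show that this restriction, which involves only the links entering the destination, determines the choice model at every node of a well connected network. Our results assume smooth, positive and strictly responsive link choice probabilities, as defined in Section 2.2. They are as follows.

(a) On any fixed strongly connected network without bottlenecks, the only Markovian model consistent with random utility maximization over routes is recursive logit with one dispersion parameter. Consistency is required only from one origin, and only on a connected open set of costs (Theorem 1).

(b) On the same networks, logit is the only additive route based model that can be loaded from all origins with one Markov chain. No sequential behavior is assumed here (Theorem 2).

(c) On an arbitrary network, consistency forces logit choice among the branches of every strongly connected block (Theorem 3). For node specific dispersions we obtain a necessary and sufficient condition (Theorem 4). It shows that the bottleneck assumption in (a) cannot be dropped.

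(d) Every link choice model other than logit is inconsistent on some acyclic network, and there the inconsistency is visible in the link flows (Theorem 5).

Section 2 defines the two loading mechanisms, and Section 3 proves the main characterization. Sections 4, 5 and 6 treat bottlenecks, node specific dispersions and acyclic networks. Section 7 adds congestion, and Section 8 concludes.

## 2 Stochastic Network Loading

We fix a destination $d$. The set of the other nodes is $N$ and the set of links is $A$, both finite. There are no loops or parallel links, no link leaves $d$, and every node can reach $d$. A route from $o$ is a finite walk from $o$ to $d$, possibly with cycles, and $R_o$ is the set of these routes. The vector $\delta_r$ counts how many times route $r$ uses each link. The link cost vector $t$ ranges over a nonempty open set $T\subseteq\mathbb R^A$.

Node $j$ is *unavoidable* from $i$ if every route from $i$ visits $j$. This includes the cases $j=i$ and $j=d$. Any other unavoidable node is a *bottleneck* of $i$. We call the network *strongly connected* if $|N|\ge2$ and every node of $N$ can reach every other.

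### 2.1 Route Based Choice Model

A *route based model* for origin $o$ assigns a random perceived cost $C_r(t)$ to each $r\in R_o$. The function $C_r$ depends only on the costs of the links of $r$ and is nondecreasing in each of them. For every $t\in T$, the least perceived cost is almost surely attained by a unique route. We write $P_r(t)$ for the probability that this route is $r$. The model is *additive* if

$$
C_r(t)=\delta_r\cdot t-\epsilon_r,
$$

where the joint distribution of the errors does not depend on $t$. We assume neither independence nor finite moments. The general definition also covers multiplicative errors and random nonnegative cost coefficients.

Raising the cost of a link outside $r$ leaves $C_r$ unchanged and lowers no other perceived cost. Wherever $P_r$ is differentiable, it follows that

$$
\frac{\partial P_r}{\partial t_e}\ge0\qquad\text{for every link } e \text{ not on } r. \tag{1}
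$$

This is a version of the *regularity* condition of Block and Marschak (1960).

### 2.2 Markovian Choice Model

A *loading rule* is a continuously differentiable map $t\mapsto p(t)$ on $T$ that gives each node $i\in N$ a positive probability vector $p_i=(p_{ij})_j$ on its outgoing links. Let $Q=(p_{ij})_{i,j\in N}$, with zeros where there is no link, and let $G=(I-Q)^{-1}$. The route probabilities and the link flows per unit of demand from node $v$ are

$$
p_r=\prod_{a\in A}p_a^{\delta_{r,a}},\qquad x^v_{ij}=G_{vi}\,p_{ij},\qquad x^d=0.
$$

The probability $p_C$ of a cycle $C$ is likewise the product over its links. The rule is *consistent from $o$* if some route based model has $P_r(t)=p_r(t)$ for all $r\in R_o$ and $t\in T$. It is *regular from $o$* if these $p_r$ satisfy (1) on $T$. Consistency implies regularity.

A loading rule is a *Markovian choice model* if, near each point of $T$, there are $C^2$ expected costs $w_i(t)$, with $w_d=0$, and $C^2$ satisfaction functions $\varphi_i$ with the following properties. Here $c_{ij}=t_{ij}+w_j$ and $c_i=(c_{ij})_j$.

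**P1** $\;w_i=\varphi_i(c_i)$ and $p_i=\nabla\varphi_i(c_i)$ for all $i\in N$.

**P2** $\;$The matrix $B_i=-\nabla^2\varphi_i$ is positive semidefinite, and its kernel consists of the constant vectors.

The standard example is $\varphi_i(c_i)=\mathbb E[\min_j(c_{ij}-\epsilon_{ij})]$. Property P2 holds when the choice probabilities have continuous and strictly positive cross derivatives, as in logit, nested logit and probit with a nonsingular covariance matrix. The functions $\varphi_i$ may differ between nodes, and they need not come from random errors.

For globally defined $\varphi_i$ of this kind, the equations in P1 have at most one solution. Indeed, concavity gives $w'-w\le Q(w'-w)$ for two solutions, so $w'\le w$, and the roles can be exchanged. The implicit function theorem shows that the solution exists on an open set of costs and is $C^2$ there. We always work within that set.[^1]

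[^1]: We do not use the negative cycle criterion in Theorem 1 of Arıkan and Ahipaşaoğlu (2017), which is not sufficient for existence. Take three mutually linked nodes, each also linked to $d$, with unit costs and logit dispersion $\theta$. The sum $Z=\sum_i e^{-\theta w_i}$ must satisfy $Z=e^{-\theta}(2Z+3)$, which has no positive solution for $\theta\le\ln2$.

Differentiating P1 gives

$$
dw_i=\sum_jp_{ij}\,dc_{ij},\qquad \nabla w_v=x^v,\qquad dp_i=-B_i\,dc_i. \tag{2}
$$

The map $t\mapsto c$ has the local inverse $t_{ij}=c_{ij}-\varphi_j(c_j)$, where $\varphi_d=0$. We can therefore use $c$ as local coordinates and vary each $c_i$ separately. A *box* is a coordinate neighborhood that is a product of open balls, one for each $c_i$. By P2, the range of $B_i$ consists of all vectors with zero sum. Hence $c\mapsto p$ is an open map from a box into the set $\Delta$ of all positive link choice probabilities.

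The model is *recursive logit* with dispersion $\theta>0$ if there is a vector $\alpha$ of link constants such that

$$
p_r(t)=\frac{\exp(-\theta\,\delta_r\cdot(t+\alpha))}{\sum_{r'\in R_o}\exp(-\theta\,\delta_{r'}\cdot(t+\alpha))},\qquad \forall r\in R_o,\ o\in N,\ t\in T. \tag{3}
$$

We write $\Sigma_i=\operatorname{diag}(p_i)-p_ip_i^\top$.

**Lemma 1.** *Let $T$ be connected. A Markovian choice model is recursive logit with dispersion $\theta$ if and only if $B_i=\theta\Sigma_i$ on $T$ for all $i\in N$.*

**Proof.** By (2), the matrix identities are equivalent to $d\ln p_{ij}=-\theta\,d(t_{ij}+w_j-w_i)$ for all links. Summing along a route gives

$$
\nabla\ln p_r=-\theta(\delta_r-x^o),\qquad\forall r\in R_o,\ o\in N. \tag{4}
$$

Conversely, the identity for link $(i,j)$ follows from (4) by comparing a route from $j$ with its extension by $(i,j)$.

Differentiating (3) gives (4). If (4) holds, then $\ln(p_r/p_{r'})+\theta(\delta_r-\delta_{r'})\cdot t$ is constant on $T$ for $r,r'\in R_o$. This gives (3) with $\alpha_a=-t^0_a-\theta^{-1}\ln p_a(t^0)$, for any fixed $t^0\in T$. ∎

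We call a loading rule *responsive* if the Jacobian of $p(t)$ has the largest possible rank, $|A|-|N|$, throughout $T$. Every Markovian choice model is responsive. The next proposition shows that the recursion in P1 is forced whenever an additive model admits a responsive loading rule.

**Proposition 1.** *A responsive loading rule that is consistent with an additive route based model from every origin is a Markovian choice model.*

**Proof.** Fix an origin $v$. Let $W(t)$ be the least perceived cost and $r(t)$ the chosen route. Optimality at $t$ and at $t'$ gives, almost surely,

$$
\delta_{r(t')}\cdot(t'-t)\le W(t')-W(t)\le\delta_{r(t)}\cdot(t'-t).
$$

The outer terms have the finite means $x^v(t')\cdot(t'-t)$ and $x^v(t)\cdot(t'-t)$. Thus $w_v(t)=\mathbb E[W(t)-W(t^0)]$ is well defined for a fixed $t^0\in T$. It is locally concave and has gradient $x^v$, so it is $C^2$.

Set $c_{ij}=t_{ij}+w_j$. Conditioning the flow $x^i$ on the first link gives $dw_i=\sum_jp_{ij}\,dc_{ij}$. A direction with $dc=0$ therefore has $dw=0$ and $dt=0$, so $c$ is a local coordinate system. In these coordinates, the partial derivatives of $w_i$ are $p_{ij}$ on the links leaving $i$ and zero on all other links. This proves P1 on a box.

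Differentiating P1 twice and solving the resulting linear system gives, in any direction $dt$,

$$
dt^\top\nabla^2w_v\,dt=-\sum_{i\in N}G_{vi}\,dc_i^\top B_i\,dc_i .
$$

Take $v=i$ and a direction that changes only $c_i$. Concavity of $w_i$ shows that $B_i$ is positive semidefinite. Its kernel contains the constants because probabilities sum to one. The Jacobian of $p$ has rank $\sum_i\operatorname{rank}B_i$, so responsiveness excludes a larger kernel. ∎

## 3 Consistency of the Markovian Traffic Assignment

Throughout this section, the network is strongly connected and has no bottlenecks. The links entering $d$ are called *exit links*, and $X$ is the set of their tails. We have $|X|\ge2$, since a single such node would be a bottleneck of all the others.

We call a model *cycle invariant* if $\partial p_C/\partial t_e=0$ on $T$ for every cycle $C$ and every exit link $e$.

**Lemma 2.** *If a Markovian choice model satisfies (1) for all routes from one origin and all exit links $e$, then it is cycle invariant.*

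**Proof.** Fix $C$ and $e$. Consider a route that goes from the origin to $C$, traverses $C$ exactly $k$ times, and then reaches $d$ through an exit link other than $e$. We keep the first and last parts fixed and call this route $r_k$. Then $\ln p_{r_k}=\ln p_{r_0}+k\ln p_C$. Applying (1) and letting $k\to\infty$ gives $\partial p_C/\partial t_e\ge0$.

Now raise all exit costs at unit rate. Every route uses exactly one exit link, so by (2) all $w_i$ and all $c_{ij}$ rise at unit rate. By P2, no probability changes. The nonnegative derivatives $\partial p_C/\partial t_e$ thus sum to zero over the exit links, and each of them vanishes. ∎

For $v\in N$ and $k\in X$, let $H_{vk}=G_{vk}\,p_{kd}>0$ be the probability that a user starting at $v$ arrives through link $(k,d)$. For $y\in\mathbb R^X$, define

$$
h_v(y)=\sum_{k\in X}H_{vk}\,y_k,\qquad
g_{ij}(y)=\begin{cases}h_j(y),& j\in N,\\ y_i,& j=d,\end{cases}
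$$

and write $g_i(y)=(g_{ij}(y))_j$. The vector $h(y)$ is the unique solution of the equations $h_i=\sum_jp_{ij}g_{ij}$. By (2), a change of the exit costs in direction $y$ gives $dc_i=g_i(y)$.

The following lemma concerns only the network. Its proof is in Appendix A.1.

**Lemma 3.** *For all $p$ in a dense open subset of $\Delta$:*

*(i) the matrix $(1/H_{vk})_{v,k\in X}$ is nonsingular;*

*(ii) for every $v\in N$, there is a $y$ for which $g_v(y)$ is not a constant vector.*

Since $c\mapsto p$ is an open map, both properties hold on a dense subset of every box. We first use (i) to show that a cycle invariant model responds to exit costs as logit does.

**Proposition 2.** *Consider a cycle invariant Markovian choice model. On each box there is a constant $\theta$ such that*

$$
B_i\,g_i(y)=\theta\,\Sigma_i\,g_i(y),\qquad\forall i\in N,\ y\in\mathbb R^X. \tag{5}
$$

**Proof.** *A linear map on exit costs.* Fix a point of the box and a direction $y$. For each link, let

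$$
\xi_{ij}=-d\ln p_{ij}=\frac{(B_i\,g_i(y))_j}{p_{ij}}.
$$

By cycle invariance, $\xi$ sums to zero along every closed walk. Fix a node of $N$, and let $u_v$ be the sum of $\xi$ along a walk from that node to $v$. This sum does not depend on the walk, because any two such walks can be closed by the same return walk. Hence $\xi_{ij}=u_j-u_i$ on all links within $N$.

Set $y'_k=u_k+\xi_{kd}$ for $k\in X$. Since $\sum_jp_{ij}\xi_{ij}=0$, the vector $u$ solves the equations that define $h(y')$. Therefore $p_{ij}\xi_{ij}=p_{ij}(g_{ij}(y')-h_i(y'))$ on every link, that is,

$$
B_i\,g_i(y)=\Sigma_i\,g_i(y'),\qquad\forall i\in N. \tag{6}
$$

Let $\langle y,\tilde y\rangle_v$ be the covariance of $y$ and $\tilde y$ under the distribution $(H_{vk})_{k\in X}$. It is an inner product on the space $Y$ of vectors in $\mathbb R^X$ modulo constants. Conditioning on the first link gives

$$
\langle y,\tilde y\rangle_i=g_i(y)^\top\Sigma_i\,g_i(\tilde y)+\sum_{j\in N}p_{ij}\langle y,\tilde y\rangle_j ,
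$$

and so $\langle y,\tilde y\rangle_v=\sum_iG_{vi}\,g_i(y)^\top\Sigma_i\,g_i(\tilde y)$. Together with (6), this yields

$$
\langle y',\tilde y\rangle_v=\sum_{i\in N}G_{vi}\;g_i(\tilde y)^\top B_i\,g_i(y),\qquad\forall v\in N. \tag{7}
$$

Equation (7) shows that $y'=Ly$ for a linear map $L$ on $Y$ that depends continuously on $c$. Its right side is symmetric in $y$ and $\tilde y$. Thus $L$ is self-adjoint for all the inner products $\langle\cdot,\cdot\rangle_v$ at once.

*The map is scalar.* The dual space of $Y$ consists of the vectors in $\mathbb R^X$ with zero sum. The inner product $\langle\cdot,\cdot\rangle_v$ identifies $y$ with the vector $\sigma_k=H_{vk}(y_k-h_v(y))$. The dual inner product is therefore $\sum_k\sigma_k\sigma'_k/H_{vk}$, and the transpose of $L$ is self-adjoint for each of these.

Suppose that $L$ is not scalar. Let $E$ be one eigenspace of its transpose and $E'$ the sum of the others. Both are nonzero, their dimensions add up to $|X|-1$, and

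$$
\sum_{k\in X}\frac{\sigma_k\sigma'_k}{H_{vk}}=0,\qquad\forall\sigma\in E,\ \sigma'\in E',\ v\in X.
$$

At a point where Lemma 3(i) holds, this forces $\sigma_k\sigma'_k=0$ for every $k$. Then $E$ and $E'$ are supported on disjoint sets $X_1$ and $X_2$. As all their vectors have zero sum,

$$
\dim E+\dim E'\le(|X_1|-1)+(|X_2|-1)\le|X|-2,
$$

which is a contradiction. So $L$ is scalar on a dense subset of the box. By continuity, $L=\theta(c)I$ on the whole box for a continuous function $\theta(c)$. Equation (6) becomes (5), with $\theta(c)$ in place of $\theta$.

*The scalar is constant.* Take $k\in X$ and let $y$ be the indicator of $k$. Then $g_{kd}(y)=1$, while $g_{kj}(y)=H_{jk}<1$ on the other links leaving $k$, of which there is at least one. So $g_k(y)$ is not constant, and $\theta(c)$ is an eigenvalue of $\Sigma_k^{-1}B_k$, acting on vectors modulo constants. There are finitely many such eigenvalues, and they depend only on $c_k$. By continuity, $\theta(c)$ depends only on $c_k$. This holds for two different nodes $k\in X$, so $\theta$ is constant on the box. ∎

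At a given cost vector, the vectors $g_i(y)$ may span only a small part of the cost changes at node $i$. We recover the rest by varying the choices at the other nodes.

**Proposition 3.** *A cycle invariant Markovian choice model on a connected set $T$ is recursive logit.*

**Proof.** Work on a box, with $\theta$ as in Proposition 2, and take a point at which Lemma 3(ii) holds. Fix $i\in N$ and a row $\sigma$ of $B_i-\theta\Sigma_i$. This row has zero sum and depends only on $c_i$. By (5), $\sigma\cdot g_i(y)=0$ throughout the box, for every $y$.

Let $v\in N\setminus\{i\}$. Choose $y$ and two links $a,b$ leaving $v$ with $g_a(y)\ne g_b(y)$. By P2, we can vary $c_v$ alone so that probability moves from $b$ to $a$ at unit rate. Differentiating the equations for $h(y)$ gives

$$
dh_j(y)=G_{jv}\,\big(g_a(y)-g_b(y)\big),\qquad\forall j\in N.
$$

Neither $\sigma$ nor $y$ changes. Write $\sigma_j$ for the entry of $\sigma$ on link $(i,j)$, and set $\sigma_j=0$ if there is no such link. Differentiating $\sigma\cdot g_i(y)=0$ now gives

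$$
\nu_v:=\sum_{j\in N}\sigma_jG_{jv}=0,\qquad\forall v\in N\setminus\{i\}.
$$

Define $\nu_i$ by the same sum. Then $(\sigma_j)_{j\in N}=\nu(I-Q)$, which is $\nu_i$ times row $i$ of $I-Q$. There is no loop at $i$, so comparing the $i$th entries gives $\nu_i=0$. Hence $\sigma_j=0$ for all $j\in N$. If $i$ has an exit link, that entry vanishes too, because $\sigma$ has zero sum.

We have shown that $B_i=\theta\Sigma_i$ on a dense subset of the box, and hence on all of it. Property P2 gives $\theta>0$. The value of $\theta$ is locally constant, so it is constant on $T$. Lemma 1 completes the proof. ∎

We can now state the main result.

**Theorem 1.** *Let the network be strongly connected and have no bottlenecks. Consider a Markovian choice model on a connected open set $T$. The following statements are equivalent:*

*(i) From every origin, the model is consistent with an additive route based model.*

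*(ii) From some origin, the model is consistent with a route based model.*

*(iii) From some origin, inequality (1) holds on $T$ for all exit links.*

*(iv) The model is cycle invariant.*

*(v) The model is recursive logit on $T$, with a single dispersion parameter.*

**Proof.** Statement (i) implies (ii), and (ii) implies (iii) by Section 2.1. Lemma 2 and Proposition 3 give (iv) and then (v).

Assume (v). Take independent standard exponential variables $E_r$, and set $\epsilon_r=-\delta_r\cdot\alpha-\theta^{-1}\ln E_r$. The variables $\exp(\theta C_r(t))$ are independent exponentials with the summable rates $\exp(-\theta\delta_r\cdot(t+\alpha))$. Their minimum is almost surely attained at a unique route, with the probabilities (3). This proves (i). ∎

In particular, on these networks no consistent Markovian choice model allows the odds between two routes to depend on a link that belongs to neither. Combining Theorem 1 with Proposition 1 answers the second question of the introduction.

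**Theorem 2.** *Let the network be strongly connected and have no bottlenecks, and let $T$ be connected and open. Suppose that each origin has an additive route based model, with any joint distribution of the errors. If one responsive loading rule generates the route probabilities of all origins on $T$, then these probabilities have the logit form (3) on $T$.*

The next corollary shows that local consistency in the sense of Börsch-Supan (1990) is not available for two common specifications.

**Corollary 1.** *In the setting of Theorem 1, suppose that some node has probit errors with a nonsingular covariance matrix, or that two nodes have logit choices with different dispersions. Then, from every origin, inequality (1) fails for some route and link at each point of a dense open subset of $T$.*

**Proof.** A strict violation of (1) is an open condition. If some open ball contained no violation, Theorem 1 and Lemma 1 would give $B_i=\theta\Sigma_i$ on it for all $i$. Every node has at least two outgoing links, so this excludes different dispersions. For a probit node, analyticity would extend the identity to all $c_i$. The probability of a link would then decay exponentially in its cost, whereas it has a Gaussian tail. ∎

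## 4 Networks with Bottlenecks

Road networks contain dead ends, connectors and other bottlenecks. We now allow an arbitrary network and locate the parts to which Section 3 applies.

Unavoidability is the postdominance relation of graph theory. It is a partial order, and the nodes unavoidable from a given node form a chain (see Lengauer and Tarjan, 1979). We also use the following consequence of the definition.

**P3** $\;$If $j$ is unavoidable from $v$, and some walk from $v$ to $v'$ does not visit $j$, then $j$ is unavoidable from $v'$.

For $z\in N\cup\{d\}$, let $D(z)$ be the set of nodes other than $z$ from which $z$ is unavoidable. A *block* is a strongly connected component $K$ of the subnetwork induced by some $D(z)$, such that at least two of its nodes have links leaving $K$. A *hub* is a node of $K$ with no bottleneck in $K$. In the four-node network, $\{2,3\}$ is a block and both of its nodes are hubs.

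By P3, a user in $D(z)$ stays there until she reaches $z$. Once she leaves $K$, she cannot return to it before visiting $z$. Moreover, a simple route from $z$ does not enter $D(z)$. Every link leaving $K$ can therefore be continued to $d$ without returning to $K$. In particular, the tails of these links are hubs.

For $v\in K$, let $b(v)$ be the last node of $K$ in the chain of nodes unavoidable from $v$. It is a hub. A user at $v$ reaches $b(v)$ before leaving $K$, by the preceding paragraph. She also reaches it before any other hub, by P3.

Thus each link $(i,v)$ out of a hub either leaves $K$ or leads to a definite hub $b(v)$. We call it *returning* if $b(v)=i$. The other links out of $i$ are grouped into *branches*: one for each next hub, and one for all links leaving $K$. The *reduced network* has the hubs as nodes, the branches as links, and the outside of $K$ as its destination. It is strongly connected and has no bottlenecks.

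Fix $t^0\in T$, and add a small amount $s_{ij}$ to the cost of every link in branch $(i,j)$. Let $q_{ij}(s)$ be the probability of choosing this branch at $i$, given that the chosen link is not returning. We call $s\mapsto q(s)$ the *reduced rule* at $t^0$.

**Theorem 3.** *Consider a Markovian choice model on any network, with $T$ connected, that is regular from an origin $o$. For each block $K$ reachable from $o$, there is a constant $\theta_K>0$ such that the reduced rule at every $t^0\in T$ is recursive logit with dispersion $\theta_K$.*

**Proof.** We first verify P1 and P2 for the reduced rule. For $v\in K$, the flow $x^v-x^{b(v)}$ uses no link out of a hub. By (2), $w_v-w_{b(v)}$ does not depend on $s$. Likewise, $w_v-w_z$ does not depend on $s$ when $v$ is the head of a link leaving $K$.

For a hub $i$, let $\bar w_i$ be the change in $w_i-w_z$ caused by $s$. Set $\bar w=0$ at the reduced destination and $\bar c_{ij}=s_{ij}+\bar w_j$. Let $\mathbf 1_{ij}$ be the indicator vector of branch $(i,j)$, and let $c^0$ be the coordinates of $t^0$. Subtracting the change in $w_i$ from both sides of P1 gives

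$$
\varphi_i\Big(c_i^0+\sum_j(\bar c_{ij}-\bar w_i)\mathbf 1_{ij}\Big)=\varphi_i(c_i^0). \tag{8}
$$

The derivative of the left side in $\bar w_i$ is $-m_i$, where $m_i>0$ is the total probability of the branches at $i$. Hence (8) defines a $C^2$ function $\bar w_i=\bar\varphi_i(\bar c_i)$. Implicit differentiation gives $\nabla\bar\varphi_i=q_i$ and

$$
-\eta^\top\nabla^2\bar\varphi_i\,\eta=\frac{\hat\eta^\top B_i\,\hat\eta}{m_i},\qquad \hat\eta=\sum_j(\eta_j-q_i\cdot\eta)\mathbf 1_{ij}. \tag{9}
$$

This is nonnegative and vanishes exactly when $\eta$ is constant. The reduced rule is thus a Markovian choice model.

Next, let $C$ be a cycle in $K$ and $e$ a link leaving $K$. There are routes from $o$ that repeat $C$ any number of times, leave $K$ by another link, and never use $e$. As in Lemma 2, $\partial p_C/\partial t_e\ge0$. If the costs of all links leaving $K$ rise at unit rate, then $dc_{ij}=1+dw_z$ on every link with tail in $K$, because a user leaves $K$ exactly once before reaching $z$. No probability in $K$ changes, so all these derivatives are zero.

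The probability of a cycle of the reduced network is a sum of probabilities of closed walks in $K$. Each term is locally independent of the costs of the links leaving $K$. The reduced rule is therefore cycle invariant, and it is recursive logit by Proposition 3.

Finally, Lemma 1 and (9) at $s=0$ show that its dispersion is determined by $c_i^0$ alone, for each hub $i$. There are at least two hubs, so the dispersion is constant on every box and hence on $T$. ∎

## 5 Restricting the Dispersion Parameters

We now consider the satisfaction functions

$$
\varphi_i(c_i)=-\frac1{\theta_i}\ln\sum_j\exp(-\theta_ic_{ij}),\qquad\theta_i>0. \tag{10}
$$

This is the form of nested recursive logit (Mai et al., 2015), and it is used in the large network experiments of Arıkan and Ahipaşaoğlu (2017). For this family we can decide consistency on every network.

A *decision node* has at least two outgoing links. For decision nodes $i$ and $j$, we say that $i$ *controls* $j$ if $j$ is avoidable from $i$ but unavoidable from the head of some link leaving $i$. This is the control dependence relation of Ferrante et al. (1987).

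**Theorem 4.** *Consider the model (10) on any network, and let $T$ be the set of all positive cost vectors at which the assignment exists. The following statements are equivalent:*

*(i) From every origin, the model is consistent with an additive route based model.*

*(ii) The model is regular from every origin.*

*(iii) $\theta_i\le\theta_j$ whenever $i$ controls $j$.*

**Proof.** We already know that (i) implies (ii).

*(ii) implies (iii).* Let $i$ control $j$ through the link $(i,k)$. Choose a simple route from $i$ that avoids $j$, and extend it to a spanning tree directed towards $d$. Let $e$ be a link leaving $j$ that is not in the tree. Let $r$ consist of $(i,k)$ followed by the tree route from $k$. This route visits $j$ and does not use $e$. Since $\partial w_v/\partial t_e=G_{vj}\,p_e$, we have

$$
\frac1{p_e}\frac{\partial\ln p_r}{\partial t_e}=\sum_{(v,v')\in r}\theta_v\,(G_{vj}-G_{v'j}),\qquad G_{dj}=0.
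$$

Let the probabilities of the tree links tend to one. Then $G_{vj}$ tends to one if the tree route from $v$ visits $j$, and to zero otherwise. The first link of $r$ contributes $-\theta_i$ in the limit, the tree link out of $j$ contributes $\theta_j$, and all other links contribute zero. If $\theta_i>\theta_j$, the derivative is therefore negative for some $p\in\Delta$.

This $p$ is realized by the costs $t_{vv'}=-\theta_v^{-1}\ln p_{vv'}\ge0$, with $w=0$. A small increase of all costs makes them positive and preserves the negative derivative. This contradicts (ii).

*(iii) implies (i).* We may assume that there is a decision node. Let $\lambda_1<\dots<\lambda_M$ be the distinct dispersions of the decision nodes. Let $N_\ell$ be the set of decision nodes with $\theta_i\le\lambda_\ell$, and let $N_0=\emptyset$.

We claim that all routes from a given node $v$ first meet $N_\ell\cup\{d\}$ at the same node. (This property is familiar in program slicing; see Danicic et al., 2011.) Suppose that some route first meets the set at $j$. If $j$ were avoidable from $v$, consider the last node before that visit from which $j$ is avoidable. It is a decision node and it controls $j$. By (iii) it belongs to $N_\ell$, a contradiction. So every possible first node is unavoidable from $v$. By P3, two different first nodes would each be unavoidable from the other, which is impossible. This proves the claim.

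Fix an origin $o$. The *$\ell$-skeleton* of a route is the sequence of its links that leave nodes of $N_\ell$. The $0$-skeleton is empty, and the $M$-skeleton determines the route. By the claim and the Markov property, a skeleton $S$ has probability $p(S)=\prod_{a\in S}p_a$, where links are counted with multiplicity. Define

$$
V(S)=w_o+\sum_{(i,j)\in S}(t_{ij}+w_j-w_i).
$$

The summand vanishes on links leaving nodes that are not decision nodes. Hence $V(S)=\delta_r\cdot t$ when $S$ is the $M$-skeleton of $r$.

Let $S'$ be an $\ell$-skeleton that refines the $(\ell-1)$-skeleton $S$. Its additional links all leave nodes with dispersion $\lambda_\ell$, so

$$
\frac{p(S')}{p(S)}=e^{-\lambda_\ell(V(S')-V(S))},\qquad e^{-\lambda_\ell V(S)}=\sum_{S'}e^{-\lambda_\ell V(S')}. \tag{11}
$$

The second identity follows by summing the first over all refinements. These are the equations of a nested logit model over routes. Its nests are the skeletons, which do not depend on $t$, and its dispersions increase towards the routes. Such a model is an additive random utility model. Appendix A.2 gives the construction for countably many routes. ∎

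Condition (iii) is weaker than requiring the dispersion to be nondecreasing along every link. It also shows that the network assumption of Theorem 1 is sharp.

**Corollary 2.** *Let the network be strongly connected, and let every node of $N$ be a decision node. Then recursive logit is the only consistent Markovian choice model on connected open sets of costs if and only if the network has no bottlenecks.*

**Proof.** Theorem 1 gives one direction. For the other, let $z$ be a bottleneck. In (10), set $\theta_i=2$ on $D(z)$ and $\theta_i=1$ elsewhere.

Suppose that $i\in D(z)$ controls $j$ through the link $(i,k)$. Both $j$ and $z$ are unavoidable from $k$, so they are comparable. If $j$ were unavoidable from $z$, it would be unavoidable from $i$. Hence $j\in D(z)$, and condition (iii) of Theorem 4 holds. The model is consistent, and by Lemma 1 it is not recursive logit on any open set. ∎

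## 6 Acyclic Networks

The proof of Theorem 1 uses cyclic routes, which may carry little traffic. Removing the cycles does not make any other link choice model consistent on all networks.

**Theorem 5.** *Let $k\ge2$, and let $\varphi$ be a $C^2$ function on $\mathbb R^k$ that satisfies P2 and whose gradient $p$ is a positive probability vector. Suppose that $p$ does not have the logit form $p_a\propto\exp(-\theta(c_a+\alpha_a))$. Then there is an acyclic network, with $\varphi$ at every decision node, and a positive cost vector near which no route based model reproduces the Markovian link flows.*

**Proof.** Write $B=-\nabla^2\varphi$, and define

$$
\rho_{ab}(c)=-\frac{B_{ab}}{p_ap_b}\quad(a\ne b),\qquad
\bar\rho_a(c)=\frac{B_{aa}}{p_a(1-p_a)}=\sum_{b\ne a}\frac{p_b}{1-p_a}\,\rho_{ab}(c).
$$

If all $\rho_{ab}(c)$ had one value $\theta$, then $B=\theta(\operatorname{diag}(p)-pp^\top)$, and integration would give the logit form. So some $\rho_{ab}(c)$ exceeds the infimum of these quantities, and the weighted average $\bar\rho_a(c)$ exceeds it as well. We can therefore choose $a,c$ and $b\ne e,\ c'$ with

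$$
\rho_{be}(c')<\bar\rho_a(c).
$$

Take nodes $1,\dots,n+1$, with unit demand at node 1. At node $l\le n$, alternative $a$ leads to node $l+1$. Every other alternative, including all those at node $n+1$, leads to $d$ through a separate intermediate node. Working backwards, choose the costs so that node $n+1$ faces $c'$ and nodes $1,\dots,n$ face $c$, each up to an additive constant. Large enough constants make all link costs positive.

Write $\beta=p_a(c)$. A unit increase in $w_{n+1}$ raises $w_{l+1}$ at rate $\beta^{n-l}$. It changes the logarithm of the probability of reaching node $n+1$ at rate

$$
-\sum_{l=1}^n\frac{B_{aa}(c)}{\beta}\,\beta^{n-l}=-\bar\rho_a(c)\,(1-\beta^n).
$$

Let $f_b$ be the flow on link $b$ of node $n+1$, and let $t_e$ be the cost of link $e$ of that node. Then

$$
\frac{\partial\ln f_b}{\partial t_e}=p_e(c')\,\big[\rho_{be}(c')-\bar\rho_a(c)(1-\beta^n)\big], \tag{12}
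$$

which is negative for large $n$. Link $b$ lies on exactly one route, and that route does not use $e$. A route based model with these link flows would violate (1). ∎

### 6.1 Numerical Example

For probit, three routes suffice. Take $k=2$, $n=1$ and independent, identically distributed normal errors whose difference has unit variance. Suppose that 10% of the users reach the second node and split equally there. With $\phi$ and $\Phi$ the standard normal density and distribution function,

$$
\rho_{be}(c')=4\phi(0)\approx1.596,\qquad \bar\rho_a(c)(1-\beta)=\frac{\phi(\Phi^{-1}(0.1))}{0.1}\approx1.755 .
$$

The derivative (12) is about $-0.08$. A small toll on one of the two routes through the second node reduces the flow on the other.

## 7 Markovian Traffic Equilibrium

We finally allow several destinations, fixed demands and continuous link cost functions $\tau$. Let $f(t)$ be the total link flow of the Markovian choice models at costs $t$. Under a vector $\pi$ of link tolls or subsidies, a Markovian traffic equilibrium (MTE) is a solution of

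$$
t=\tau(f(t))+\pi .
$$

**Corollary 3.** *Let $t^*$ be an MTE for $\pi=0$. Suppose that the network of a destination $d$ with positive demand is strongly connected and has no bottlenecks. Suppose also that, for all sufficiently small $\pi$, the route flows of every MTE form an SUE for route based models that do not depend on $\pi$. Then the model for destination $d$ is recursive logit near $t^*$.*

**Proof.** Every $t$ near $t^*$ is an MTE for the small vector $\pi=t-\tau(f(t))$. An SUE with the same route flows has the same link flows, and hence the same costs $t$. So $P_r(t)=p_r(t)$ near $t^*$ for every origin with positive demand towards $d$. Theorem 1 applies. ∎

## 8 Conclusion

On a strongly connected network without bottlenecks, a smooth and responsive model cannot combine Markovian loading by destination, additive random utility maximization over routes, and substitution other than logit. Bottlenecks leave room for nests, and Theorem 4 describes this room exactly for node specific dispersions.

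Other Markovian models remain valid descriptions of users who learn link errors as they travel. On these networks, however, they are a different behavioral hypothesis and cannot be viewed as a way of computing a route based model.

Two limitations should be noted. Theorems 1 to 3 concern route probabilities, and they do not exclude that a route based model matches only the link flows of a given cyclic network. They also give no lower bound on the size of the inconsistency. Both questions are open for future research.

## A Appendices

### A.1 Proof of Lemma 3

The determinant in (i) and the entries of $g_v(y)$ are rational functions of $p$, defined on the connected set $\Delta$. Such a function is either identically zero or nonzero on a dense open set. It suffices to find one suitable $p$ for (i), and one for each $v$ in (ii).

(i) Choose a stochastic matrix $U$ on $N$ that is positive exactly on the links within $N$. It is irreducible. For $i\in X$, set $p_{id}=\varepsilon$ and $p_{ij}=(1-\varepsilon)U_{ij}$. For $i\notin X$, set $p_{ij}=U_{ij}$.

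Let $\hat U$ be the transition matrix of the chain $U$ observed only at its visits to $X$. Let $\kappa_{vk}$ be the time this observed chain takes to reach $k$ from $v$, with $\kappa_{kk}=0$. Write $\mu_{vk}=\mathbb E\,\kappa_{vk}$, and let $\mu_k^+$ be the mean return time to $k$. The probability that a user at $v\in X$ visits $k$ is $F_{vk}=\mathbb E(1-\varepsilon)^{\kappa_{vk}}$, so

$$
1/F_{vk}=1+\varepsilon\mu_{vk}+o(\varepsilon).
$$

Since $H_{vk}=F_{vk}G_{kk}\,p_{kd}$, it is enough to show that $(1/F_{vk})$ is nonsingular for small $\varepsilon$.

Suppose not. Along a sequence $\varepsilon\to0$, choose unit vectors in its kernel that converge to a unit vector $\gamma$. Any row gives $\sum_k\gamma_k=0$ in the limit. Subtracting two rows and dividing by $\varepsilon$ shows that $\mu\gamma$ is a constant vector.

Conditioning on the first step gives the mean first passage identity (Kemeny and Snell, 1960)

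$$
(I-\hat U)\mu=\mathbf 1\mathbf 1^\top-\operatorname{diag}(\mu^+).
$$

Applying both sides to $\gamma$ gives $\mu_k^+\gamma_k=0$ for all $k$. Hence $\gamma=0$, a contradiction.

(ii) There are two different simple routes from $v$ that share only $v$ and $d$. If $v\notin X$, this follows from Menger's theorem, since $v$ has no bottleneck. If $v\in X$, take the exit link as one route. For the other, take a link $(v,j)$ with $j\in N$, followed by a simple route from $j$ that avoids $v$.

The two routes have different first links $a$ and $b$, and different exit links. Let $y$ be the indicator of the last node before $d$ on the first route. Let each intermediate node of the two routes follow its route with probability tending to one. Then $g_a(y)\to1$ and $g_b(y)\to0$. ∎

### A.2 Errors for the Nested Logit Model

We use the variance components construction of Cardell (1997). Take a standard exponential variable $E_r$ for each route. For each $\ell$-skeleton $S$ with $1\le\ell<M$, take a positive stable variable $Z_{\ell,S}$ with

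$$
\mathbb E\,e^{-uZ_{\ell,S}}=\exp(-u^{\beta_\ell}),\qquad\beta_\ell=\lambda_\ell/\lambda_{\ell+1}<1.
$$

All these variables are independent. With $S_\ell(r)$ the $\ell$-skeleton of $r$, set

$$
\epsilon_r=-\frac{\ln E_r}{\lambda_M}+\sum_{\ell=1}^{M-1}\frac{\ln Z_{\ell,S_\ell(r)}}{\lambda_{\ell+1}}.
$$

The joint distribution of the errors does not depend on $t$.

For an $\ell$-skeleton $S$, consider the perceived costs of its routes, leaving out the error terms of levels below $\ell$, which are common to them. We show by downward induction that their minimum is attained at a unique route, with probabilities $p_r/p(S)$, and that it equals $V(S)+\lambda_\ell^{-1}\ln E_S$. Here $E_S$ is standard exponential and independent of the minimizing route. This is immediate for $\ell=M$.

Assume it for level $\ell+1$. The refinements $S'$ of $S$ give independent exponential variables $e^{\lambda_{\ell+1}V(S')}E_{S'}$. By (11), their rates sum to $e^{-\lambda_{\ell+1}V(S)}$. Their minimum is therefore attained at a unique $S'$, with probability $p(S')/p(S)$, and its value is independent of that $S'$ and of the route chosen within it. The least cost, before the term of level $\ell$ is included, is $V(S)+\lambda_{\ell+1}^{-1}\ln E$ with $E$ standard exponential.

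For $\ell\ge1$, including this term gives $V(S)+\lambda_\ell^{-1}\ln E_S$, where $E_S=(E/Z_{\ell,S})^{\beta_\ell}$. This variable is standard exponential, because

$$
\Pr(E_S>u)=\mathbb E\exp\big(-u^{1/\beta_\ell}Z_{\ell,S}\big)=e^{-u}.
$$

For $\ell=0$ there is no further term, and the same minimization gives $P_r=p_r$ for every route. ∎
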